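# Minimax isotonic regression for Poisson coprocess

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression on a Poisson point process in $[0,1]^d$ when the regression function is only assumed to be bounded and monotone: it does not decrease when a point is added or moved towards the origin. Let $\Lambda$ be the mean number of points and $N$ a Poisson variable with mean $\Lambda$. If $1\le\Lambda\le c_0\ln n$ and the intensity is within constant factors of $\Lambda$, we prove that the minimax quadratic risk from $n$ observations with sub-Gaussian noise has the exact order $\Lambda^{-1/d}\,\mathbb E[N^{-1/2}n^{-1/(dN)}\mathbf 1_{N\ge1}]$. For $d=1$, the mean measure need only be atomless, and the order becomes $\ln(2+\Lambda/\ln n)(\ln n)^{-3/2}$ when $c_0\ln n\le\Lambda\le n$. For $d=1$ and larger $\Lambda$, we find the risk up to a factor $\ln\ln n$. One estimator, which uses no information on the intensity, attains all these upper bounds. For a Brownian covariate on $[1,2]$, the corresponding minimax rate is $(\ln n)^{-3/2}$.

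## 1. Introduction

### 1.1. Regression with a functional covariate

The minimax theory of functional regression rests largely on smoothness with respect to a metric; see Biau, Cérou and Guyader [3], Mas [18], Chagny and Roche [11] and Meister [19]. For a Poisson covariate, Cadre and Truquet [10] proposed to put the smoothness on the kernels of the Wiener–Itô expansion instead. With infinitely many chaos, the logarithm of the risk of their estimator has order $-\sqrt{\ln n\ln\ln n}$. Cadre, Klutchnikoff and Massiot [9] then studied the minimax problem for finitely many chaos, Lipschitz kernels and a parametric intensity. Bertin and Klutchnikoff [1] treated Brownian covariates in the same way.

Remark 2.1 of [9] points out that a finite expansion tends to force the regression function to be unbounded. Such a model therefore does not suit a conditional probability. Smoothness of all the kernels is also hard to justify from knowledge of the phenomenon, and the constants in [9] depend on the mean number of points, which may be large.

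### 1.2. Isotonic regression for Poisson coprocess

We replace these conditions by a qualitative one: *more events, or earlier events, give a larger mean response*. The probability of ruin given the claim times has this property. So do the indicator that a counting path exceeds a barrier, any increasing function of a discounted cumulative dose, and the volume dominated by a Pareto front.

For monotone functions of $D\ge2$ real variables, the minimax rate is $n^{-1/D}$ up to logarithms and to factors depending on $D$; see Han, Wang, Chatterjee and Samworth [13], and Gao and Wellner [12] for the entropy. Here the number of variables is random and unbounded, so the dependence on $D$ is decisive.

That dependence has been studied on the hypercube by Bshouty and Tamon [7], Blais *et al.* [5] and Biau [2], and under product measures by Harms and Yoshida [14] and Black [4]. A small fixed accuracy requires $\exp(\sqrt D)$ observations, up to constants and logarithms in the exponent. Taking for $D$ the mean number $\Lambda$ of points, these results give nothing beyond $\Lambda\approx(\ln n)^2$.

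We determine the minimax risk up to constant factors, jointly in $n$ and $\Lambda\ge1$, in two cases:

- in every dimension, for $\Lambda\le c_0\ln n$ and intensities comparable to a constant;
- on the line, for $\Lambda\le n$ and all atomless mean measures.

On the line, consistent estimation remains possible almost up to $\ln\Lambda\approx(\ln n)^2$. To our knowledge, these are the first minimax rates under a shape constraint for a point process or Brownian covariate.

### 1.3. The first chaos of a monotone functional

Let $X$ be a Poisson process with finite mean measure $\mu$, and let $f$ be a functional with values in $[0,1]$. The kernel of its first chaos is $g(x)=\mathbb E[f(X+\delta_x)-f(X)]$; see Last and Penrose [16]. It satisfies

$$\mathbb E\big[f(X)(X(B)-\mu(B))\big]=\int_B g\,d\mu,\qquad \int g^2d\mu\le1. \tag{1.1}$$

If $f$ is monotone, then so is $g$. Our upper bounds come from the fact that the oscillation of this single kernel controls the fluctuations of $f$ at every scale. This is a multiscale form of the identity between influences and first-order coefficients used in [7].

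### 1.4. Organization of the paper

Section 2 describes the model. Section 3 gives the estimator and the minimax rate for moderate intensities. Section 4 deals with large intensities on the line and with Brownian motion. Sections 5 to 9 contain the proofs.

## 2. Model

Let $\mathbb X=[0,1]^d$ with the coordinatewise order, and let $\mathcal S$ be the space of finite counting measures on $\mathbb X$, multiple points being allowed. Write $s\preceq s'$ if the points can be numbered so that

$$s=\sum_{i=1}^k\delta_{x_i},\qquad s'=\sum_{i=1}^{k'}\delta_{x_i'},\qquad k\le k',\qquad x_i'\le x_i\ \text{ for } i\le k.$$

For $d=1$, this means that $s([0,t])\le s'([0,t])$ for all $t$. Let $\mathcal M$ be the set of measurable functions $\mathcal S\to[0,1]$ that are nondecreasing for $\preceq$. For a finite measure $\nu$, we denote by $P_\nu$, $E_\nu$ and $\|\cdot\|_\nu$ the law, the expectation and the $\mathbb L^2$-norm associated with the Poisson process of mean measure $\nu$.

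Fix $0<\underline\varphi\le1\le\overline\varphi$. For $\Lambda\ge1$, let $\mathcal P(\Lambda)$ be the set of distributions of $(X,Y)$ with the following two properties.

**(A)** $X$ is a Poisson process whose mean measure $\mu$ has mass $\Lambda$. If $d=1$, $\mu$ is atomless. If $d\ge2$, $\mu/\Lambda$ has a density with values in $[\underline\varphi,\overline\varphi]$.

**(B)** $Y=r(X)+\varepsilon$, where $r\in\mathcal M$ and $\mathbb E[e^{t\varepsilon}\mid X]\le e^{t^2/2}$ for all real $t$.

The noise condition covers standard Gaussian errors and all responses in $[0,1]$. Let $\mathcal P_0(\Lambda)$ be the submodel in which $X$ is homogeneous, $r$ takes values in $\{0,1\}$ and $\varepsilon=0$. The risk of an estimator $\tilde r$ based on $n$ independent copies $(X_i,Y_i)$ is

$$R_n(\tilde r,r)=\mathbb E\|\tilde r-r\|_\mu^2 .$$

**Remark 2.1** (On the number of chaos). A function in $\mathcal M$ that is not almost surely constant has infinitely many nonzero kernels $f_k$. Otherwise, for bounded $h\ge0$, the function $E_{(1+th)\mu}r=\sum_k\frac{t^k}{k!}\int f_kh^{\otimes k}d\mu^{\otimes k}$ would be a polynomial bounded on $t\ge0$. It would then be constant, and polarization would give $f_k=0$ for all $k\ge1$.

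Throughout, $n\ge3$ and $\ell=\ln n$. The letters $c$ and $C$ denote positive constants that depend only on $d,\underline\varphi,\overline\varphi$ and may change at each occurrence. They are absolute when $d=1$.

## 3. Minimax properties for moderate intensity

### 3.1. Estimator

Let $\mathcal G_K$ be the partition of $\mathbb X$ into $K^d$ equal cubes. Let $\mathcal M_0$ be the set of $f\in\mathcal M$ that take rational values and, for some $K$, depend only on $(s(Q)\wedge K)_{Q\in\mathcal G_K}$. This set is countable and closed under products. For a nonempty finite $H\subset\mathcal M_0$, set

$$a(H,\nu)=\sup_{f\in\mathcal M_0}\min_{h\in H}\|f-h\|_\nu^2+\frac{\ln|H|}{n}.$$

Let $n_1=\lfloor n/2\rfloor$ and $\hat\mu=n_1^{-1}\sum_{i\le n_1}X_i$. Let $\hat H$ be the first set, in a fixed enumeration, such that $a(\hat H,\hat\mu)\le\inf_Ha(H,\hat\mu)+1/n$. The estimator is

$$\hat r\in\operatorname*{arg\,min}_{h\in\hat H}\sum_{i>n_1}\big(Y_i-h(X_i)\big)^2. \tag{3.1}$$

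It depends on none of $\mu,\Lambda,\underline\varphi,\overline\varphi$. We make no claim of computational efficiency.

Selection from a data-driven net goes back at least to Buescher and Kumar [8]. The net is built here for the Poisson law $P_{\hat\mu}$, rather than for the empirical law of the configurations.

### 3.2. Results

Let $p_k=e^{-\Lambda}\Lambda^k/k!$ and

$$\rho_n(\Lambda)=\Lambda^{-1/d}\sum_{k\ge1}p_k\,k^{-1/2}\,n^{-1/(dk)}.$$

**Theorem 3.1.** *There is $c_0>0$, depending only on $d,\underline\varphi,\overline\varphi$ and absolute if $d=1$, such that for $1\le\Lambda\le c_0\ln n$,*

$$\sup_{\mathcal P(\Lambda)}R_n(\hat r,r)\le C\rho_n(\Lambda).$$

**Theorem 3.2.** *For all $\Lambda\ge1$,*

$$\inf_{\tilde r}\sup_{\mathcal P_0(\Lambda)}R_n(\tilde r,r)\ge c\,\rho_n(\Lambda),$$

*the infimum being over all estimators.*

**Remark 3.3.** The two bounds match with no logarithmic loss. In the range of Theorem 3.1, neither the noise nor the unknown intensity changes the order of the risk.

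**Remark 3.4.** For fixed $\Lambda$, minimizing $k\ln k+\ell/(dk)$ gives

$$\rho_n(\Lambda)=\exp\Big(-(1+o(1))\sqrt{\tfrac2d\ln n\,\ln\ln n}\Big).$$

Monotonicity alone thus yields a rate of the type obtained in [10] from smoothness of all the kernels. This rate is faster than every power of $1/\ln n$.

## 4. Minimax properties for large intensity

For $T>0$, set

$$\psi_n(T)=\min\Big(\frac{T}{(\ln n)^{3/2}},\ \frac{\sqrt T}{\ln n},\ 1\Big),\qquad \tau_n(T)=1+\ln_+\frac{T}{\ln n}.$$

**Theorem 4.1.** *Let $d=1$, $\Lambda\ge\max(1,c_0\ln n)$ and $T=\ln(2+\Lambda/\ln n)$. Then*

$$c\,\psi_n(T)\le\inf_{\tilde r}\sup_{\mathcal P_0(\Lambda)}R_n(\tilde r,r)\le\sup_{\mathcal P(\Lambda)}R_n(\hat r,r)\le C\,\tau_n(T)\,\psi_n(T).$$

*In particular, if also $\Lambda\le n$, the minimax risk has the exact order*

$$\frac{\ln(2+\Lambda/\ln n)}{(\ln n)^{3/2}}.$$

**Remark 4.2.** The factor $\tau_n(T)$ is bounded when $\Lambda$ is polynomial in $n$. Beyond that range we do not remove it. Since the risk is at most 1, the gap is $O(\ln\ln n)$. On the line, $\hat r$ is therefore uniformly consistent if $\ln\Lambda=o((\ln n/\ln\ln n)^2)$, and no estimator is uniformly consistent if $\liminf\ln\Lambda/(\ln n)^2>0$. The case $d\ge2$ with $\Lambda>c_0\ln n$ is left open.

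**Theorem 4.3.** *Let $T\ge1$ be an integer and let $X$ be the restriction of a standard Brownian motion to $[1,2^T]$. Suppose that $r$ is measurable, $[0,1]$-valued and nondecreasing for the pointwise order on paths, and that the noise is as in* (B). *Then the minimax quadratic risk lies between $c\,\psi_n(T)$ and $C\tau_n(T)\psi_n(T)$.*

**Remark 4.4.** On $[1,2]$, the rate is $(\ln n)^{-3/2}$. On $[0,1]$, rescaling time and letting $T\to\infty$ shows that the minimax risk stays above an absolute constant. The exponent $3/2$ has a combinatorial counterpart: the largest antichain of lattice paths with $m$ steps contains a proportion of order $m^{-3/2}$ of all paths (see Stanley [21]).

## 5. A risk bound for the estimator

A *net of squared radius $\epsilon$* for a class is a finite set within squared distance $\epsilon$ of each member. Its *entropy* is the logarithm of its cardinality. Let $e_n(\mu)$ be the infimum, over all nets for $\mathcal M$ in $\mathbb L^2(P_\mu)$, of the squared radius plus the entropy divided by $n$.

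### 5.1. Technical results

Partition $\mathbb X$ into $K^d$ boxes by cutting each axis into $K$ intervals. Let $Q^-$ and $Q^+$ be the lower and upper corners of a box $Q$. If $h:\mathbb X\to[0,1]$ is nonincreasing, telescoping along diagonals gives

$$\sum_Q\big(h(Q^-)-h(Q^+)\big)\le dK^{d-1}. \tag{5.1}$$

Let $s^\pm$ be obtained by moving each point of $s$ to the corner $Q^\pm$ of its cube in $\mathcal G_K$, so that $s^+\preceq s\preceq s^-$. Condition on the number of points, move them one at a time and apply (5.1). This gives, for $f\in\mathcal M$,

$$E_\mu\big[f(X^-)-f(X^+)\big]\le dK^{d-1}\max_{Q\in\mathcal G_K}\mu(Q). \tag{5.2}$$

Under (A), the right side tends to 0 as $K\to\infty$. The function equal to $\lfloor Kf(s^+)\rfloor/K$ if $s(\mathbb X)<K$, and to 1 otherwise, belongs to $\mathcal M_0$. Hence $\mathcal M_0$ is dense in $\mathcal M$ for $\|\cdot\|_\mu$.

**Lemma 5.1.** *Let $D=\sup_{f\in\mathcal M_0}|E_{\hat\mu}f-E_\mu f|$. Under* (A), *$\mathbb ED\le C\zeta_n$, where $\zeta_n=n^{-1/2}\ln(n\Lambda)$ if $d=1$, and $\zeta_n=\Lambda n^{-1/(d+2)}$ if $d\ge2$.*

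*Proof.* Let $d\ge2$. The laws of the cube counts under $P_{\hat\mu}$ and $P_\mu$ are within $\sum_Q|\hat\mu(Q)-\mu(Q)|$ in total variation. Bracketing $f(s)$ by $f(s^\pm)$ and using (5.2), we get

$$\mathbb ED\le C\Lambda/K+(K^d\Lambda/n_1)^{1/2}.$$

Take $K=\lceil n^{1/(d+2)}\rceil$.

Let $d=1$, and put $F(t)=\mu([0,t])$ and $\hat F(t)=\hat\mu([0,t])$. A Poisson variable $Z$ satisfies $\mathbb P(|\sqrt Z-\sqrt{\mathbb EZ}|\ge x)\le2e^{-x^2}$ by Chernoff's bound. Let $\eta=C_1\sqrt{\ln(n\Lambda)/n}$, and apply this bound on a grid between whose consecutive points $\sqrt F$ increases by at most $\eta/2$. At most $2\sqrt\Lambda/\eta+2$ points are needed. For a large constant $C_1$, we obtain $\sup_t|\hat F^{1/2}-F^{1/2}|\le\eta$ with probability at least $1-1/n$.

On this event, $F$ and $\hat F$ both lie between $(\sqrt F-\eta)_+^2$ and $(\sqrt F+\eta)^2$. These are the distribution functions of

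$$\nu^-=(1-\eta/\sqrt F)_+\,\mu\qquad\text{and}\qquad\nu^+=\eta^2\delta_0+(1+\eta/\sqrt F)\,\mu .$$

Realize the four processes as time changes of one standard Poisson process. Monotonicity then gives $D\le\sup_f(E_{\nu^+}f-E_{\nu^-}f)$. The Hellinger affinity of $P_{\nu^+}$ and $P_{\nu^-}$ is $\exp(-\frac12\int(\sqrt{d\nu^+}-\sqrt{d\nu^-})^2)$. Bounding total variation by Hellinger distance and substituting $u=F(t)$, we find

$$D^2\le\int\big(\sqrt{d\nu^+}-\sqrt{d\nu^-}\big)^2\le4\eta^2+2\eta^2\ln_+(\Lambda/\eta^2)\le C\zeta_n^2 .$$

Since $D\le1$ always, the lemma follows. $\square$

### 5.2. The bound

**Proposition 5.2.** *Under* (A) *and* (B), *$R_n(\hat r,r)\le C(e_n(\mu)+\zeta_n)$.*

*Proof.* Since $f^2$, $fh$ and $h^2$ belong to $\mathcal M_0$ whenever $f$ and $h$ do, $|a(H,\hat\mu)-a(H,\mu)|\le4D$ for all $H$. Moving the points of a net into $\mathcal M_0$ at most doubles its radius. Therefore

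$$a(\hat H,\mu)\le4e_n(\mu)+8D+1/n. \tag{5.3}$$

Condition on the first $n_1$ observations and put $n_2=n-n_1$. Let $L_h=(Y-h(X))^2-(Y-r(X))^2$. By (B) and $|h-r|\le1$,

$$\mathbb Ee^{-L_h/4}\le E_\mu e^{-(h-r)^2/8}\le e^{-\|h-r\|_\mu^2/9}.$$

Thus $\max_{h\in\hat H}\exp\big(n_2\|h-r\|_\mu^2/9-\sum_{i>n_1}L_{h,i}/4\big)$ has mean at most $|\hat H|$. Jensen's inequality and (3.1) give, conditionally,

$$\mathbb E\|\hat r-r\|_\mu^2\le\frac94\min_{h\in\hat H}\|h-r\|_\mu^2+\frac{9\ln|\hat H|}{n_2}.$$

By density of $\mathcal M_0$, this is at most $18\,a(\hat H,\mu)$. We conclude by (5.3) and Lemma 5.1. $\square$

When $d=1$, the time change $t\mapsto\mu([0,t])$ maps $\mathcal M$ isometrically into the monotone functionals of a homogeneous process. In bounding $e_n(\mu)$ for $d=1$, we may therefore assume that $X$ is homogeneous.

## 6. Proof of Theorem 3.1

Let $\pi=\mu/\Lambda$, which now has a density bounded above and below in every dimension. Let $\mathcal M_k$ be the set of measurable symmetric functions $\mathbb X^k\to[0,1]$ that are nonincreasing in each coordinate, with the norm of $\mathbb L^2(\pi^{\otimes k})$.

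### 6.1. Technical results

Let $\chi(u)=4u^3$ on $[0,1/2]$, extended by $\chi(1-u)=1-\chi(u)$. Cutting each axis at the points $\chi(i2^{-q})$ gives nested partitions $\mathcal Q_q$, $q\ge0$. Each of the $2^{qd}$ boxes of $\mathcal Q_q$ has $\pi$-mass at most $C2^{-qd}$. Let $\mathsf E_q$ be the conditional expectation given $\mathcal Q_q$, acting on the first point only.

**Lemma 6.1.** *For $f\in\mathcal M_k$ and $q\ge1$, $\|f-\mathsf E_qf\|^2\le Ck^{-1/2}2^{-q}$.*

*Proof.* Let $g(x)=\int f(x,\cdot)\,d\pi^{\otimes(k-1)}-\int f\,d\pi^{\otimes k}$. The functions $g(x_1),\dots,g(x_k)$ are projections of $f$ on mutually orthogonal subspaces. Hence $\int g^2d\pi\le1/k$ and $\int g^2dx\le C/k$.

Conditional expectation is a best approximation. At the cost of a constant, we may thus give the first point the Lebesgue distribution. By the Efron–Stein inequality in each box, it then suffices to approximate $f$ along one axis. Write $x_1=(t,z)$, where $t$ is the coordinate on that axis.

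On each interval $I$ of the axis, approximate $f$ by its value at the endpoint $c_I$ nearest to $1/2$. The error has a fixed sign and is at most 1 in absolute value. Its square, averaged over $x_2,\dots,x_k$, is therefore at most $|g(t,z)-g(c_I,z)|$.

Fix $z$ and let $\sigma^2=\int_0^1g(t,z)^2dt$. Monotonicity gives $|g(t,z)|\le\sigma\min(t,1-t)^{-1/2}$. Put $J=2^q$, $t_i=\chi(i/J)$ and $G_i=g(t_i,z)-g(1/2,z)$. Then $0\le G_i\le\sigma(J/i)^{3/2}$ for $1\le i\le J/2$. The first interval contributes at most $C\sigma J^{-3/2}$. By summation by parts, the other intervals of $[0,1/2]$ contribute at most

$$\frac C{J^3}\sum_{1\le i<J/2}i^2(G_i-G_{i+1})\le\frac C{J^3}\sum_{1\le i<J/2}iG_i\le\frac{C\sigma}J .$$

The same holds on $[1/2,1]$. Finally, $\int\sigma\,dz\le Ck^{-1/2}$. $\square$

**Lemma 6.2.** *Let $k\ge2$, let $M=2^m$ satisfy $M^d\ge k$, and put $u=M^d/k$. For some constant $C_0$, the class $\mathcal M_k$ has a net of squared radius $C/(M\sqrt k)$ and entropy at most $C_0^k\,m^3u^k/M$.*

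*Proof.* *Approximation.* Let $W_0$ be the space of constants. For $q\ge1$, let $W_q\subset\mathbb L^2(\pi)$ consist of the $\mathcal Q_q$-measurable functions with mean zero on each box of $\mathcal Q_{q-1}$. It has an orthonormal basis with $2^d-1$ functions supported in each such box, which we call wavelets of level $q$.

Decompose $f\in\mathcal M_k$ into its components $f_{\mathbf q}\in W_{q_1}\otimes\dots\otimes W_{q_k}$. Let $\Pi_mf$ be the sum of those with $\sum_i(q_i-m)_+\le k$. By symmetry and Lemma 6.1,

$$\|f-\Pi_mf\|^2\le\frac1k\sum_{\mathbf q}\|f_{\mathbf q}\|^2\sum_i(q_i-m)_+=\sum_{q\ge m}\|f-\mathsf E_qf\|^2\le\frac C{M\sqrt k}. \tag{6.1}$$

*Counting.* Let $\mathcal B_m$ be the orthonormal basis made of the normalized indicators of the boxes of $\mathcal Q_m$ and the wavelets of levels $q>m$. Give the former the *excess* $e(b)=0$ and the latter the excess $e(b)=q-m$. Put $x_b=4^{-de(b)}/(2u)$. Then $x_b\le1/2$ and $\sum_bx_b\le k$. The number of multisets of $j$ elements of $\mathcal B_m$ with total excess at most $2k$ is therefore, for $j\le k$, at most

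$$(2u)^j\,4^{2dk}\prod_b(1-x_b)^{-1}\le C^ku^j. \tag{6.2}$$

*Coefficients.* The normalized symmetrizations of products of $k$ elements of $\mathcal B_m$ form an orthonormal basis of the symmetric functions. The increment $\Pi_{m+1}f-\Pi_mf$ is a partial sum of the expansion of $f$ in this basis. It involves only multisets with total excess in $(k,2k]$.

Such a multiset consists of a wavelet $b$, supported in a box $Q$, and of $k-1$ other elements with tensor product $\beta$. Since $b$ has mean zero, the absolute value of the coefficient is at most

$$\sqrt{k!}\;\|b\|_1\int\big(f(Q^-,y)-f(Q^+,y)\big)|\beta(y)|\,\pi^{\otimes(k-1)}(dy).$$

Every element of $\mathcal B_m$ has $\mathbb L^1$-norm at most $CM^{-d/2}$. Sum over the wavelets $b$ of level at most $m+2k$ using (5.1), and then over $\beta$ using (6.2). The $\ell^1$-norm of the coefficients of the increment is at most

$$C^k\sqrt{k!}\;M^{-dk/2}\,M^{d-1}\,u^{k-1}\le C^ku^{k/2}/M .$$

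This bound is nondecreasing in $m$, because $dk\ge2$. For the smallest admissible value $m_0$ of $m$, we have $1\le u\le2^d$ and $M\le2k$. By (6.2) and Cauchy–Schwarz, the same bound then holds for the coefficients of $\Pi_{m_0}f$.

*Conclusion.* Adding the increments shows that $\Pi_mf$ lies in $A$ times the symmetric convex hull of a fixed set $\mathcal D$ of unit vectors, with

$$A\le C^km\,u^{k/2}/M,\qquad\ln(2|\mathcal D|+1)\le Ckm.$$

By Maurey's lemma [20], such a subset of a Hilbert space has a net of squared radius $\epsilon$ and entropy at most $\lceil A^2/\epsilon\rceil\ln(2|\mathcal D|+1)$. Take $\epsilon=1/(M\sqrt k)$ and use (6.1). The ceiling is harmless since $u^k/M\ge1/(2k)$. $\square$

### 6.2. Proof of Theorem 3.1

Write $\rho=\rho_n(\Lambda)$. As $\ell\ge1/c_0$, taking $c_0$ small makes $n$ as large as we need. We have

$$\rho\ge c\,\Lambda^{-1/2-1/d}\,n^{-1/(d\Lambda)},\qquad\rho\ge\exp(-C\sqrt\ell\ln\ell). \tag{6.3}$$

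The first bound holds for all $\Lambda\ge1$ and comes from the terms $\Lambda\le k\le2\Lambda+1$. The second follows from the first if $\sqrt\ell\le\Lambda\le\ell$, and from the term $k=\lceil\sqrt\ell\rceil$ if $\Lambda<\sqrt\ell$. In particular $\zeta_n\le C\rho$, and it remains to prove that $e_n(\mu)\le C\rho$.

We have $\|f\|_\mu^2=\sum_kp_k\|f^{(k)}\|^2$, where $f^{(k)}$ is the restriction of $f$ to configurations with $k$ points. We may thus choose a net for each $k$ and take their product. For $k=0$, we use $n$ equally spaced constants. The map $f\mapsto(f(x)+f(y))/2$ sends $\mathcal M_1$ into $\mathcal M_2$ and divides squared distances by at most 2, so the case $k=1$ is covered by $k=2$.

Let $\gamma$ be a small constant, to be chosen before $c_0$. Put $k_1=\max(\Lambda/2,\ln\ell)>2$, and let $k_2$ be the first $k$ such that $\gamma^d\Lambda n^{1/k}<2^dk$.

*Case $2\le k<k_1$.* Let $M$ be the largest power of two with $M^d\le kn^{2/(3k)}/C_0$. For small $c_0$, we have $M^d\ge k$. The entropies from Lemma 6.2 sum to at most $C\ell^4n^{2/3}\le Cn\rho$. The weighted squared radii sum to at most

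$$Cn^{-2/(3dk_1)}\sum_{k<k_1}p_k.$$

If $k_1=\ln\ell$, this is at most $C\rho$ by the second bound in (6.3). If $k_1=\Lambda/2$, it is at most $Ce^{-\Lambda/8}n^{-1/(d\Lambda)}$, hence at most $C\rho$ by the first.

*Case $k_1\le k<k_2$.* Let $M_k$ be the largest power of two not exceeding $\gamma(\Lambda n^{1/k})^{1/d}$. Then $M_k^d\ge k$. Moreover $m\le C\ell\le Ce^k$, and

$$u^k\le\gamma^{dk}n\Lambda^k/k^k\le\gamma^{dk}e^{2k}np_k.$$

For small $\gamma$, the entropy divided by $n$ is at most $Cp_k/(M_k\sqrt k)$. So is the weighted squared radius. These terms sum to at most $C\rho$.

*Case $k\ge\max(k_1,k_2)$.* We use the net $\{0\}$. If $k_2<4\Lambda$, then $e^{1/(4c_0)}\le n^{1/k_2}<4(2/\gamma)^d$, which is false for small $c_0$. Hence $j=\lceil k_2/2\rceil\ge2\Lambda$, and

$$\sum_{k\ge k_2}p_k\le C2^{-k_2/2}p_j.$$

Also $n^{1/j}\le n^{2/k_2}\le Ck_2^2$, so the term of index $j$ gives $\rho\ge cp_jk_2^{-4}$. This case therefore contributes at most $C\rho$ as well.

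Proposition 5.2 completes the proof. $\square$

## 7. Proof of Theorem 3.2

Here $X$ is homogeneous and there is no noise.

### 7.1. Technical results

**Lemma 7.1.** *Let $z$ be a measurable map from $\mathcal S$ to a countable set of labels, and let $\Sigma$ map labels to $[-\infty,\infty)$. Assume that:*

1. *if $s\preceq s'$ and $z(s)\ne z(s')$, then $\Sigma(z(s))<\Sigma(z(s'))$;*
2. *each label with $\Sigma=0$ has probability at most $1/n$.*

*Then the minimax risk over $\mathcal P_0(\Lambda)$ is at least $\mathbb P(\Sigma(z(X))=0)/16$.*

*Proof.* Attach independent fair bits $\omega_z$ to the labels. By the first assumption, the function $r=\mathbf 1_{\Sigma>0}+\omega_z\mathbf 1_{\Sigma=0}$ belongs to $\mathcal M$. A given label with $\Sigma=0$ is absent from the sample with probability at least $(1-1/n)^n\ge1/4$. Its bit then has posterior variance $1/4$. This bounds the Bayes risk from below. $\square$

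**Lemma 7.2.** *Let $a_k=p_kn^{-1/(dk)}$. There is $\kappa\ge1$ such that, with $\mathcal K=\{k\ge1:|k-\kappa|\le2\sqrt\kappa\}$,*

$$\sum_{k\ge1}k^{-1/2}a_k\le8\kappa^{-1/2}\sum_{k\in\mathcal K}a_k.$$

*Proof.* Let $K\ge1$ have a law proportional to $(a_k)$, and let $\kappa=\mathbb EK$. The function $h(k)=(k+1)a_{k+1}/a_k=\Lambda n^{1/(dk(k+1))}$ is decreasing. Hence

$$\mathbb EK(K-1)=\mathbb E[Kh(K)]\le\kappa\,\mathbb Eh(K)\le\kappa^2,$$

that is, $\operatorname{var}K\le\kappa$. Chebyshev's inequality gives $\mathbb P(K\in\mathcal K)\ge3/4$ and $\mathbb EK^{-1/2}\le\sqrt{2/\kappa}+4/\kappa\le6\kappa^{-1/2}$. $\square$

### 7.2. Proof of Theorem 3.2

Let $M_k$ now be the smallest power of two that is at least $(\Lambda n^{1/k})^{1/d}$. The label of a configuration with $k\ge1$ points is its vector of counts in $\mathcal G_{M_k}$. Each such label has probability at most $(\Lambda/M_k^d)^k\le1/n$. Define the score

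$$S(s)=\sum_{i=1}^k\big(d+1-|x_i^-|_1\big)\in M_k^{-1}\mathbb Z,$$

where $x_i^-$ is the lower corner of the cube containing $x_i$.

Let $s\preceq s'$ have different labels. If they have the same number of points, then $S(s)<S(s')$. If $s'$ has more points, its grid is the same or coarser, and $S(s')\ge S(s)+1$. Hence, for any integer $h$ and any numbers $h_k\in[h,h+1)$, Lemma 7.1 applies to $\Sigma=S-h_k$, with $\Sigma=-\infty$ for the empty configuration.

Choose for $h_k$ the most likely value of $S$ in $[h,h+1)$, given $X(\mathbb X)=k$. The minimax risk is then at least

$$\frac1{16}\sum_{k\in\mathcal K}\frac{p_k}{M_k}\,\mathbb P\big(\lfloor S\rfloor=h\mid X(\mathbb X)=k\big). \tag{7.1}$$

We claim that one set of at most $C\sqrt\kappa$ integers contains $\lfloor S\rfloor$ with conditional probability at least $1/2$, for every $k\in\mathcal K$. This is clear if $\kappa\le16$. Otherwise $\mathcal K\subset[\kappa/2,3\kappa/2]$. Given $k$, the score has variance at most $dk$ and mean $k(1+d/2)+dk/(2M_k)$. There are two cases.

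- If $\ell\le\kappa^{3/2}$, then $|\ell/k-\ell/\kappa|\le4$ on $\mathcal K$, so $M_k$ takes at most $C$ values there.
- If $\ell>\kappa^{3/2}$, then $M_k\ge e^{c\sqrt\kappa}$ on $\mathcal K$, so $k/M_k\le C$.

In both cases, the means lie in at most $C$ intervals of length $C\sqrt\kappa$. Chebyshev's inequality proves the claim.

Averaging (7.1) over this set of integers gives the lower bound $c\kappa^{-1/2}\sum_{k\in\mathcal K}p_k/M_k$. By Lemma 7.2, it is at least $c\rho_n(\Lambda)$. $\square$

## 8. Proof of Theorem 4.1

In this section, $X$ has unit intensity on $[0,\Lambda]$.

### 8.1. Technical results

Let $G$ be a standard Gaussian variable with distribution function $\Phi$, and let $(H_\alpha)_{\alpha\ge0}$ be the orthonormal Hermite polynomials. For $\theta>0$, put $c_\theta(\alpha)=3\ln_+(\theta^2\alpha)$, with $c_\theta(0)=0$. Then

$$\sum_{\alpha\ge1}e^{-c_\theta(\alpha)}\le C\min(\theta^{-2},\theta^{-6}). \tag{8.1}$$

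**Lemma 8.1.** *If $h=\sum_\alpha h_\alpha H_\alpha$ is nondecreasing with values in $[0,1]$, then $\sum_\alpha c_\theta(\alpha)h_\alpha^2\le C\theta\,\mathbb E[h(G)G]$.*

*Proof.* We use a classical rotation argument; compare Ledoux [17]. By approximation and Fatou's lemma, we may assume that $h$ is smooth. Let $G_t=G\cos t+G'\sin t$, where $G'$ is an independent copy of $G$. As $G_t$ and its derivative in $t$ are independent standard Gaussians,

$$2\sum_\alpha(1-\cos^\alpha t)h_\alpha^2=\mathbb E\big(h(G_t)-h(G)\big)^2\le\mathbb E|h(G_t)-h(G)|\le t\,\mathbb Eh'(G)=t\,\mathbb E[h(G)G].$$

Taking $\cos t=e^{-1/q}$ gives $\sum_{\alpha>q}h_\alpha^2\le Cq^{-1/2}\mathbb E[h(G)G]$ for all $q>0$. Integrate against $3\,dq/q$ over $q>\theta^{-2}$. $\square$

**Lemma 8.2.** *Let $B$ be the quantile of order $\Phi(G)$ of the binomial law with parameters $m$ and $1/2$. For every nondecreasing $h$,*

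$$\sqrt m\,\mathbb E[h(B)G]\le4\,\mathbb E[h(B)(2B-m)].$$

*Proof.* By linearity and symmetry, it suffices to treat $h(B)=\mathbf 1_A$, where $A=\{B>j\}$ has probability $p\in[2^{-m},1/2]$. Let $q=\lfloor\log_2(1/p)\rfloor\in[1,m]$. Jensen's inequality applied to $e^{tG}$ given $A$ yields

$$\mathbb E[\mathbf 1_AG]\le p\sqrt{2\ln(1/p)}\le2p\sqrt q.$$

Represent $2B-m$ as a sum $S$ of $m$ independent signs. Split them into $q$ groups of size at least $m/(2q)$, with sums $S_1,\dots,S_q$. The variable $U=p\prod_i(1+\operatorname{sign}S_i)$ lies in $[0,1]$ and has mean $p$. Since $A$ is an upper level set of $S$ with probability $p$,

$$\mathbb E[\mathbf 1_AS]\ge\mathbb E[US]=p\sum_i\mathbb E|S_i|\ge p\sqrt{mq}/2.$$

The last step is Khintchine's inequality $\mathbb E|S_i|\ge(\mathbb ES_i^2/2)^{1/2}$. $\square$

**Proposition 8.3.** *Let $\beta\ge0$ and $L\ge1$ be integers, let $\lambda=2^\beta$, and assume $\Lambda\le\lambda2^L$. Then $\mathcal M$ has a net with*

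$$\text{squared radius }\ C\min\big(L\lambda^{-3/2},\sqrt L/\lambda\big)\quad\text{and entropy at most }\ \exp\big(C\lambda(1+\ln_+(L/\lambda))\big).$$

*Proof.* By extending the process, we may assume $\Lambda=\lambda2^L$. Let $p$ be the largest power of two not exceeding $\max(1,\lambda/L)$, and put $\Gamma=\sqrt{L/p}\ge\lambda^{-1/2}$. We must reach the squared radius $C\Gamma/\lambda$. We shall construct a quadratic form that is at most $C\Gamma$ on monotone functions and has few eigenvalues below $\lambda$.

*Step 1: blocks.* Put $B_{-\beta}=(0,1]$ and $B_a=(\lambda2^{a-1},\lambda2^a]$ for $-\beta<a\le L$. Let $t_a$ be the left endpoint of $B_a$. Define

$$P_a=\begin{cases}\lambda2^{\lceil a/4\rceil},&a\le0,\\ p,&a\ge1,\end{cases}\qquad w_a=|B_a|/P_a,\qquad\sigma(w)=\min(w,\sqrt w).$$

Let $f\in\mathcal M$. Its first kernel $g$ is nonincreasing with values in $[0,1]$. By (1.1), $g(t_a)\le C(\lambda2^a)^{-1/2}$ and $\sum_{a\ge1}|B_a|g(t_a)^2\le2$. We use $\sigma(w)\le w$ for $a\le0$, and $\sigma(w)\le\sqrt w$ with Cauchy–Schwarz for $a\ge1$. This gives

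$$\sum_a\sigma(w_a)g(t_a)\le C\lambda^{-1/2}\sum_{a\le0}2^{a/4}+\sqrt{2L/p}\le C\Gamma. \tag{8.2}$$

*Step 2: Gaussian coordinates.* Subdivide each block dyadically $J$ times. The intervals that are split are called *nodes*, and the final intervals *leaves*. No constant below depends on $J$.

Let $f_J$ be the conditional expectation of $f$ given the leaf counts. It does not decrease when a point is added or moved to an earlier leaf, as one sees by coupling the positions within the leaves.

We generate the counts by the dyadic quantile scheme of Komlós, Major and Tusnády [15]. Take independent standard Gaussians $G_a$, one for each block, and $G_v$, one for each node. The count $X(B_a)$ is the Poisson quantile of order $\Phi(G_a)$. The count in the left half of $v$ is the binomial $(X(v),1/2)$ quantile of order $\Phi(G_v)$.

A binomial quantile increases by 0 or 1 when the number of trials increases by 1. Thus raising $G_a$ adds points, and raising $G_v$ moves points from the right half of $v$ to its left half. It follows that $f_J$ is nondecreasing in every Gaussian coordinate.

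Let $I_v\in[0,1]$ be the integral of $f_JG_v$ with respect to $G_v$ alone. It vanishes if $X(v)=0$. Let $\Delta_v$ be the decrease of $g$ across $v$. By Lemma 8.2 and (1.1),

$$\mathbb E\big[\sqrt{X(v)\vee1}\;I_v\big]\le4\Big(\int_{v_{\rm left}}g-\int_{v_{\rm right}}g\Big)\le2|v|\Delta_v. \tag{8.3}$$

*Step 3: nodes with few points.* Inequality (8.3) is weak when $X(v)$ is much smaller than $|v|$, so such nodes are treated separately.

Let $\mathcal V_j$, $j\in\mathbb Z$, be the set of nodes $v$ such that $v\subset B_a$ and $|v|=w_a2^{-j}$ for some $a$. These nodes are disjoint, and at most $P_a2^j$ of them lie in $B_a$. Call $v\in\mathcal V_j$ *bad* if

$$X(v)\vee1<\tfrac12|v|\,2^{-j_+/4}.$$

This requires $|v|>2\cdot2^{j_+/4}$, and it has probability at most $e^{-|v|/8}$. Hence

$$|v|^3\,\mathbb P(v\text{ bad})\le C2^{-3j_+}|v|^{-1}\mathbf 1_{|v|>2}.$$

We have $\sum_{a\le0}P_a\le C\lambda$ and $p\le\lambda$, and $w_a$ doubles with $a$ for $a\ge1$. Therefore

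$$m_j:=\sum_{v\in\mathcal V_j}|v|^3\,\mathbb P(v\text{ bad})\le C\lambda\,2^{j-3j_+}. \tag{8.4}$$

Put

$$Z_j=\sum_{v\in\mathcal V_j}3\ln|v|\,\mathbf 1_{v\text{ bad}},\qquad\kappa_j=m_j+\frac{\lambda}{(1+|j|)^2}.$$

Then $\sum_j\kappa_j\le C\lambda$. Call $v\in\mathcal V_j$ *discounted* if it is bad and $Z_j\le\kappa_j$. This event depends only on the counts of the nodes of $\mathcal V_j$, so it does not depend on $G_v$. These counts are independent, and Markov's inequality for $e^{Z_j}$ gives

$$\sum_{v\in\mathcal V_j}\mathbb P(v\text{ bad, not discounted})\le m_je^{m_j-\kappa_j}\le Cm_j\frac{(1+|j|)^4}{\lambda^2}. \tag{8.5}$$

*Step 4: two quadratic forms.* Give each Gaussian coordinate a weight:

- for $v\in\mathcal V_j$, let $\theta_v=2\cdot4^j$ if $j\le0$, and $\theta_v=2\cdot2^{j/4}$ if $j\ge0$;
- for the blocks, let $\theta_a=1/\lambda$ if $a\le0$, and $\theta_a=2/\sqrt p$ if $a\ge1$.

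Let $\tilde\theta_v=\theta_v/\sqrt{|v|}$ when $v$ is discounted, and $\tilde\theta=\theta$ in all other cases.

For a function $h$ of the Gaussians and a coordinate $i$, write $h=\sum_\alpha h_{i,\alpha}H_\alpha(G_i)$, where the $h_{i,\alpha}$ are functions of the other coordinates. Define

$$\mathcal E_0(h)=\sum_i\mathbb E\sum_\alpha c_{\theta_i}(\alpha)h_{i,\alpha}^2,\qquad\mathcal E(h)=\sum_i\mathbb E\sum_\alpha c_{\tilde\theta_i}(\alpha)h_{i,\alpha}^2 .$$

Discounting $v$ lowers $c_{\theta_v}$ by at most $3\ln|v|$, on an event that does not depend on $G_v$. Hence

$$\mathcal E_0(h)\le\mathcal E(h)+\mathbb E\Big[h^2\sum_jZ_j\mathbf 1_{Z_j\le\kappa_j}\Big]\le\mathcal E(h)+C\lambda\|h\|^2. \tag{8.6}$$

We now show that

$$\mathcal E(f_J)\le C\Gamma\qquad\text{for all }f\in\mathcal M. \tag{8.7}$$

By Lemma 8.1,

$$\mathcal E(f_J)\le C\sum_a\theta_a\mathbb E[f_JG_a]+C\sum_v\mathbb E[\tilde\theta_vI_v].$$

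By Bessel's inequality, the first sum is at most $(\sum_a\theta_a^2)^{1/2}\le C\Gamma$. If $v\in\mathcal V_j$ is discounted or is not bad, then

$$\tilde\theta_v\le C\theta_v\,2^{j_+/8}\sqrt{\frac{X(v)\vee1}{|v|\vee1}}.$$

By (8.3), these two cases contribute, for $v\subset B_a$, at most

$$C\theta_v2^{j_+/8}\sigma(w_a2^{-j})\Delta_v\le C2^{-|j|/8}\sigma(w_a)\Delta_v.$$

For fixed $a$ and $j$, the $\Delta_v$ sum to at most $g(t_a)$. By (8.2), the total is at most $C\Gamma$. In the remaining case we use $I_v\le1$. By (8.4) and (8.5), it contributes at most $C\lambda^{-1}\sum_j2^{-|j|}(1+|j|)^4\le C\Gamma$. This proves (8.7).

*Step 5: counting.* The form $\mathcal E_0$ is diagonal in the product Hermite basis, with eigenvalues $c(\boldsymbol\alpha)=\sum_ic_{\theta_i}(\alpha_i)$. Let $\tau=1+\ln_+(L/\lambda)$. We claim that

$$\sum_i\ln\sum_{\alpha\ge0}e^{-\tau c_{\theta_i}(\alpha)}\le C\lambda. \tag{8.8}$$

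By (8.1), a node of $\mathcal V_j$ contributes at most $C(1+|j|)$ if $j<0$, and at most $C2^{-3j/2}$ if $j\ge0$. The nodes in $B_a$ thus contribute at most $CP_a$. Including the coordinates $G_a$, the blocks $a\le0$ contribute at most $C\lambda$, and the blocks $a\ge1$ at most $CLp$. This proves (8.8) if $L\le\lambda$.

If $L>\lambda$, then $p=1$ and every coordinate of a block $a\ge1$ has $\theta_i\ge2$. For these coordinates, $c_{\theta_i}(\alpha)\ge1$ when $\alpha\ge1$. Their total contribution is thus at most $CLe^{1-\tau}=C\lambda$, and (8.8) holds again.

Consequently, for every $K>0$,

$$\#\{\boldsymbol\alpha:c(\boldsymbol\alpha)\le K\lambda\}\le e^{K\tau\lambda+C\lambda}. \tag{8.9}$$

*Step 6: conclusion.* Let $\epsilon^2=C\Gamma/\lambda$, with the constant of (8.7). Let $\mathcal F\subset\mathcal M$ be finite, with mutual distances greater than $3\epsilon$. By martingale convergence, the functions $f_J$, $f\in\mathcal F$, have the same property for large $J$.

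Diagonalize $\mathcal E$ on their finite-dimensional span, and let $V$ be spanned by the eigenvectors with eigenvalue at most $\lambda$. By (8.7), each $f_J$ is within $\epsilon$ of $V$.

By (8.6), there is a constant $K$ such that $\mathcal E_0(h)\le K\lambda\|h\|^2$ on $V$. Every nonzero $h\in V$ therefore has a nonzero Hermite coefficient with $c(\boldsymbol\alpha)\le K\lambda$. By (8.9), $\dim V\le e^{C\tau\lambda}$.

The projections of the $f_J$ on $V$ are $\epsilon$-separated and lie in the unit ball. Hence

$$\ln|\mathcal F|\le\dim V\cdot\ln(1+2/\epsilon)\le e^{C\tau\lambda}.$$

A maximal family $\mathcal F$ is the required net. $\square$

### 8.2. Proof of the upper bound

We may assume that $n$ is large and $T\le\ell^2$, since otherwise $\psi_n(T)\ge c$. Let $\gamma\le1/2$ be a small constant. Let $\lambda$ be the largest power of two not exceeding $\gamma\ell/\tau_n(T)$, and let $L\ge1$ be the smallest integer with $\lambda2^L\ge\Lambda$. With $C$ independent of $\gamma$,

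$$L\le CT\ln(1/\gamma),\qquad\lambda\big(1+\ln_+(L/\lambda)\big)\le C\gamma\ln(1/\gamma)\,\ell .$$

Fix $\gamma$ so that the entropy in Proposition 8.3 is at most $\sqrt n$. Then $e_n(\mu)\le C\tau_n(T)\psi_n(T)+n^{-1/2}$. Moreover $\zeta_n\le C\ell^2/\sqrt n\le C\psi_n(T)$. Proposition 5.2 gives the result. $\square$

### 8.3. Proof of the lower bound

*First construction.* We show that the minimax risk is at least $c\min(T,\ell)\,\ell^{-3/2}$. If $\Lambda\le100\ell$, this follows from Theorem 3.2 and the first bound in (6.3). Otherwise, put

$$m=\lceil2\ell\rceil,\qquad\eta=\frac{\min(T,\ell)}{2m},\qquad t_i=\frac{(1+\eta)^i}{\eta}\quad(0\le i\le m).$$

Then $t_0\le2m$ and $t_m\le6\ell e^{T/2}\le\Lambda$. Let $w_i=t_i-t_{i-1}\ge1$ and $h_i=\lfloor\sqrt{w_i}\rfloor$. For $\xi\in[0,1]^m$, define the label

$$z_i(s)=\big\lfloor s([0,t_i])/h_i+\xi_i\big\rfloor,\qquad1\le i\le m.$$

Each $z_i$ is nondecreasing in $s$. The atoms of a Poisson law with mean $w$ are at most $(2ew)^{-1/2}$. Given the process up to time $t_{i-1}$, each value of $z_i$ thus has probability at most $1/2$. Every label therefore has probability at most $2^{-m}\le1/n$.

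Now take $\xi$ uniform and independent of $X$. Given $X$, the rounding errors are independent and centered. Moreover $\sum_{i\ge j}1/h_i\le C/(\eta\sqrt{w_j})$. By independence of the increments,

$$\operatorname{var}\sum_iz_i(X)\le\frac{C(t_0+m)}{\eta^2}+\frac m4\le\frac{Cm}{\eta^2}.$$

By Chebyshev's inequality, there are an integer $h$ and a value of $\xi$ such that $\mathbb P(\sum_iz_i(X)=h)\ge c\eta/\sqrt m$. Lemma 7.1 with $\Sigma=\sum_iz_i-h$ proves the claim. This settles the case $T\le C_1\ell$, for any fixed $C_1$.

*Second construction.* Let $T>C_1\ell$, with $C_1$ large. We adapt to dependent bits the random monotone functions of Talagrand [22] and of Blum, Burch and Langford [6]; see also [4]. Put $L=\lfloor\log_4\Lambda\rfloor\ge cT$, $K=\lceil12\ln(4n)\rceil$ and

$$b(s)=\{a\in\{1,\dots,L\}:s([0,4^a])\ge4^a+2^a\}.$$

This set increases with $s$. Each event $\{a\in b(X)\}$ has probability at least some $c_1>0$, by the central limit theorem.

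The chaos kernels of a function of $X([0,t])$ are multiples of $\mathbf 1_{[0,t]^k}$. By the Itô isometry, functions of $X([0,t])$ and $X([0,t'])$ have correlation at most $\sqrt{t/t'}$ for $t\le t'$. Hence $\operatorname{var}|b(X)|\le3L$. By Chebyshev's inequality and the pigeonhole principle, there are integers $j_0\le j_1\le j_0+L/K$ such that

$$j_0\ge c_1L/2\ge2K,\qquad\mathbb P\big(j_0\le|b(X)|\le j_1\big)\ge c\min(1,\sqrt L/K). \tag{8.10}$$

In particular, $\binom{j_1}K\le e^{4/c_1}\binom{j_0}K$.

Let $A\subset\{1,\dots,L\}$ have $K$ elements, and put $u=\sum_{a\in A}2^{-a}\mathbf 1_{[0,4^a]}$. Then $0\le u\le1$ and $\int u^2\le3K$. If $A\subset b(X)$, then $\int u\,dX-\int u\,dt\ge K$. Chernoff's bound with parameter $1/6$ gives

$$\mathbb P(A\subset b(X))\le e^{-K/12}\le1/(4n). \tag{8.11}$$

Select each $K$-subset independently with probability $q=1/\binom{j_1}K$. Let $r(s)=1$ if $b(s)$ contains a selected subset, and $r(s)=0$ otherwise. Then $r\in\mathcal M$. Reveal to the statistician the status of every subset contained in some $b(X_i)$. This information determines all the responses.

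Fix a new configuration $X$ in the event of (8.10). By (8.11) and Markov's inequality, with probability at least $1/2$, at least half of the $K$-subsets of $b(X)$ remain hidden. Given the configurations, with probability at least $(1-q)^{1/q}\ge1/4$, no revealed subset of $b(X)$ is selected.

On these two events, the posterior probability that $r(X)=0$ is $(1-q)^U$, where the number $U$ of hidden subsets of $b(X)$ lies in $[c/q,1/q]$. The posterior variance of $r(X)$ is then at least $c$. By (8.10), the Bayes risk is at least $c\min(1,\sqrt T/\ell)$. $\square$

## 9. Proof of Theorem 4.3

Let $W$ be the Brownian motion on $[0,2^T]$, and let $f$ be a $[0,1]$-valued monotone functional of its restriction to $[1,2^T]$. Its first Wiener kernel $g$ satisfies $\mathbb E[f\int u\,dW]=\int ug$ and $\int g^2\le1$. By the Cameron–Martin formula, $\int ug\ge0$ whenever $\int_0^tu\ge0$ for all $t$. Hence $g$ has a nonnegative, nonincreasing version.

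*Upper bound.* We repeat the proof of Proposition 8.3 with $L=T$ and only the blocks $B_a=(2^{a-1},2^a]$, $1\le a\le T$. The Gaussian coordinates are those of Lévy's construction:

- $W(1)$, with weight $1/\lambda$;
- the normalized increments over the blocks, with weights $\theta_a$;
- the Haar coefficients $G_v$ of $dW$, with weights $\theta_v$.

In the expansion of the path on $[1,2^T]$, each coordinate multiplies a nonnegative function. So $f_J$ is nondecreasing in each of them. In place of (8.3) and (8.2), we have directly

$$\mathbb EI_v=|v|^{-1/2}\Big(\int_{v_{\rm left}}g-\int_{v_{\rm right}}g\Big)\le\sqrt{|v|}\,\Delta_v,\qquad\sum_a\sqrt{w_a}\,g(t_a)\le\sqrt2\,\Gamma.$$

Step 3 is thus unnecessary, and (8.7) holds with $\mathcal E=\mathcal E_0$. Steps 5 and 6 are unchanged. Choose $\lambda$ as in Section 8.2. Since the law of $X$ is known, we may use least squares over the resulting net. The inequality in the proof of Proposition 5.2 bounds its risk by $C\tau_n(T)\psi_n(T)$.

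*Lower bound.* Lemma 7.1 holds on path space with the same proof. In the first construction of Section 8.3, take $t_i=(1+\eta)^i\le2^T$, $w_i=t_i-t_{i-1}$ and $z_i=\lfloor W(t_i)/\sqrt{w_i}+\xi_i\rfloor$. Each value of $z_i$ has conditional probability at most $(2\pi)^{-1/2}<1/2$, and the variance of $\sum_iz_i$ is again at most $Cm/\eta^2$.

In the second construction, take $L=\lfloor T/2\rfloor$ and $b=\{a\in\{1,\dots,L\}:W(4^a)\ge2^a\}$. The correlation bound follows from the Wiener chaos expansion, and (8.11) from the Gaussian tail of $\int u\,dW$. The rest of both constructions uses only these facts, so the minimax risk is at least $c\,\psi_n(T)$. $\square$
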